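# A Short Proof of the Approximation Ratio of the Penalized Best-Response Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the penalized best-response algorithm of Brun, Prabhu and Vallet for single-path routing. These authors proved that, for polynomial link latencies of degree at most $d$ with non-negative coefficients, its approximation ratio is exactly $\left(2^{1/(d+1)}-1\right)^{-(d+1)}$. We give an elementary proof of this theorem. The upper bound takes two chains of inequalities and uses convexity once. It needs no norm inequality, no reduction to monomials and no optimization of a parameter. The matching lower bound is obtained on directed acyclic networks with integer demands.

**Keywords:** best response; single-path routing; approximation ratio; Nash equilibrium; convexity

## 1 Introduction

In a single-path routing problem, each traffic demand must cross a network along one path, and the paths are to be chosen so that the total cost of the links is minimum. When this cost measures delay, it is non-linear in the traffic and exact solutions are hard to compute. Brun, Prabhu and Vallet [7] proposed to let the demands reroute themselves in turn, each one paying for its own delay and for the delay it adds to the others. For polynomial latencies of degree at most $d$ with non-negative coefficients, they showed that the approximation ratio of this algorithm is $\phi^{-(d+1)}$, where

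$$\phi=2^{1/(d+1)}-1 .$$

Their upper bound, which builds on [1], is first proved for monomials, using an algebraic decomposition lemma and Hölder's inequality. The different degrees are then recombined through a comparison of $p$-norms and a second use of Hölder's inequality. Their lower bound adapts an instance from [3]. Local minima of the total cost are also studied in [5].

The same constant governs the greedy algorithm for online load balancing, which was analyzed in [2], with tight bounds in [8]. More recent analyses use linear programming duality [4] or, for quadratic costs, semidefinite duality [6]. The closest in method to ours is that of Li, Li and Nagarajan [10] for online network design with power functions. It uses two consequences of convexity, one on cost increments and one involving a free parameter in $(0,1)$.

Our proof keeps the intermediate inequality of [7], whose online counterpart can be found in [4, 8]: superimposing any routing on an equilibrium at least doubles the cost. We shorten both its derivation and its use. The inequality follows in one line, because the cost per unit of added traffic is a polynomial with non-negative coefficients. To use it, we observe that multiplying the traffic by $1+\phi$ at most doubles the cost. The two factors of 2 cancel, and the definition of convexity shows that the equilibrium costs no more than any routing of $1/\phi$ times the demands. This comparison, which is in the spirit of the bicriteria bound of Roughgarden and Tardos [11], gives the theorem for all degrees at once.

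Section 2 fixes the notation and Section 3 recalls the algorithm. Section 4 contains the proofs, which rely on none of the results cited above. Section 5 concludes.

## 2 Problem Statement

Let $G=(V,E)$ be a finite directed graph in which each link $e$ has a non-decreasing latency function $\ell_e:\mathbb R_+\to\mathbb R_+$. Each demand $i\in\mathcal K=\{1,\dots,K\}$ has a volume $\lambda_i>0$ and a non-empty set $\Pi_i$ of simple paths from its origin to its destination. The volumes are integers in [7]. Our lower bound respects this restriction, and our upper bound does not need it.

A routing strategy $\boldsymbol\pi=(\pi_i)_{i\in\mathcal K}$ selects a path $\pi_i\in\Pi_i$ for each demand. It puts the traffic $y_e(\boldsymbol\pi)=\sum_{i:\,e\in\pi_i}\lambda_i$ on link $e$. We write the cost of a link and the cost of an arbitrary traffic vector $\mathbf x\in\mathbb R_+^E$ as

$$g_e(x)=x\,\ell_e(x),\qquad C(\mathbf x)=\sum_{e\in E}g_e(x_e).$$

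The problem is then

$$\text{minimize } F(\boldsymbol\pi)=C(\mathbf y(\boldsymbol\pi))\quad\text{subject to }\pi_i\in\Pi_i,\ i\in\mathcal K. \tag{OPT}$$

## 3 Best-response algorithm

The demands are viewed as players. Let $\boldsymbol\pi_{-i}$ denote the paths of the players other than $i$, and let $y_e^{-i}$ be the traffic that they put on link $e$. The cost of player $i$ is $c_i=f_i+p_i$, where the delay $f_i$ and the penalty $p_i$ are

$$f_i(\boldsymbol\pi)=\sum_{e\in\pi_i}\lambda_i\,\ell_e(y_e^{-i}+\lambda_i),\qquad p_i(\boldsymbol\pi)=\sum_{e\in\pi_i}y_e^{-i}\left[\ell_e(y_e^{-i}+\lambda_i)-\ell_e(y_e^{-i})\right].$$

Adding the two expressions gives

$$c_i(\boldsymbol\pi)=\sum_{e\in\pi_i}\left[g_e(y_e^{-i}+\lambda_i)-g_e(y_e^{-i})\right]. \tag{1}$$

Since the delays sum to $F(\boldsymbol\pi)$ and the penalties are non-negative, we also have

$$F(\boldsymbol\pi)\le\sum_{i}c_i(\boldsymbol\pi). \tag{2}$$

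The *penalized best-response algorithm* starts from an arbitrary routing strategy and visits the players cyclically. A player switches to a path minimizing its cost whenever this is a strict improvement. The algorithm stops when nobody can improve, that is, at a Nash equilibrium:

$$c_i(\boldsymbol\pi)\le c_i(\pi,\boldsymbol\pi_{-i})\qquad\text{for all }i\in\mathcal K,\ \pi\in\Pi_i. \tag{3}$$

## 4 Properties of the penalized best-response algorithm

We recall in Section 4.1 why the algorithm terminates, and determine its approximation ratio in Section 4.2.

### 4.1 Convergence

The following argument is the one given in [7], where it is attributed to Coucheney.

**Proposition 1.** *The algorithm reaches a Nash equilibrium after finitely many steps.*

*Proof.* By (1), $c_i(\boldsymbol\pi)=F(\boldsymbol\pi)-C(\mathbf y^{-i})$, and the last term does not depend on $\pi_i$. Each switch therefore strictly decreases $F$, and there are finitely many routing strategies. □

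Conversely, the algorithm returns any equilibrium from which it is started. Its *approximation ratio* is thus the supremum of $F(\boldsymbol\pi)/\min F$ over all instances with $\min F>0$ and all their Nash equilibria $\boldsymbol\pi$.

### 4.2 Performance guarantees for polynomial latencies

Fix an integer $d\ge0$ and let $\phi=2^{1/(d+1)}-1\in(0,1]$. Suppose that $\ell_e(x)=\sum_{j=0}^d a_{e,j}x^j$ with all $a_{e,j}\ge0$. Each $g_e$ is then a non-negative combination of $x,\dots,x^{d+1}$. Hence $C$ is convex on $\mathbb R_+^E$, and

$$C(\alpha\mathbf x)\le\alpha^{d+1}C(\mathbf x)\qquad\text{for all }\alpha\ge1. \tag{4}$$

Moreover, expanding $g_e(u+h)$ shows that

$$g_e(u+h)-g_e(u)=h\,m_e(u,h), \tag{5}$$

where $m_e$ is a polynomial with non-negative coefficients. In particular, $m_e$ is non-decreasing in both $u\ge0$ and $h\ge0$.

The upper bound, which is Theorem 3 of [7], follows from these facts.

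**Theorem 2.** *Assume that the latencies are polynomials of degree at most $d$ with non-negative coefficients. For every Nash equilibrium $\boldsymbol\pi$ and every routing strategy $\boldsymbol\pi^*$,*

$$F(\boldsymbol\pi)\le\left(2^{1/(d+1)}-1\right)^{-(d+1)}F(\boldsymbol\pi^*).$$

*Proof.* Let $\mathbf y=\mathbf y(\boldsymbol\pi)$ and $\mathbf y^*=\mathbf y(\boldsymbol\pi^*)$. For $e\in\pi_i^*$ we have $y_e^{-i}\le y_e$ and $\lambda_i\le y_e^*$. Using (2) and (3), then (1) and (5), and then the monotonicity of $m_e$, we get

$$
\begin{aligned}
C(\mathbf y)\le\sum_i c_i(\pi_i^*,\boldsymbol\pi_{-i})
&=\sum_i\sum_{e\in\pi_i^*}\lambda_i\,m_e(y_e^{-i},\lambda_i)\\
&\le\sum_e y_e^*\,m_e(y_e,y_e^*)=C(\mathbf y+\mathbf y^*)-C(\mathbf y).
\end{aligned}\tag{6}
$$

Write $\mathbf y^*=\phi\,\mathbf z$. Using (6), then (4) with $\alpha=1+\phi$ (so that $\alpha^{d+1}=2$), and then the convexity of $C$, we get

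$$C(\mathbf y)\le\frac12\,C(\mathbf y+\phi\mathbf z)\le C\!\left(\frac{\mathbf y+\phi\mathbf z}{1+\phi}\right)\le\frac{C(\mathbf y)+\phi\,C(\mathbf z)}{1+\phi}. \tag{7}$$

Hence $C(\mathbf y)\le C(\mathbf z)$. Finally, $C(\mathbf z)\le\phi^{-(d+1)}C(\mathbf y^*)$ by (4). □

We turn to the matching lower bound, which is Proposition 4 of [7]. As in [3, 7], the instance is a chain of demands in geometric progression. We normalize each link of the chain to have cost 1 at equilibrium, and we do not need to identify the optimum.

**Proposition 3.** *For latencies of the form $a_ex^d$ with $a_e\ge0$, the approximation ratio is at least $\phi^{-(d+1)}$. This holds even on directed acyclic networks with integer demands, a common destination and all paths allowed.*

*Proof.* Fix a rational $q>\phi$ and an integer $N\ge2$. Let $\lambda_i=Mq^{N-i}$ for $i=1,\dots,N$, where the positive integer $M$ clears all denominators. Thus $\lambda_i=q\lambda_{i+1}$.

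The network has nodes $s_1,\dots,s_N$, $v_1,\dots,v_N$ and $t$, and demand $i$ goes from $s_i$ to $t$. The link $e_i=(v_i,t)$ has latency $x^d/\lambda_i^{d+1}$, so its cost is $(x/\lambda_i)^{d+1}$. The other links are $(s_i,v_i)$ for $i\le N$ and $(s_i,v_{i+1})$ for $i<N$, all with zero latency. Demand $i<N$ therefore chooses between $e_i$ and $e_{i+1}$, while demand $N$ must use $e_N$.

Route each demand $i$ through $e_i$. By (1), each player pays 1, and a player $i<N$ moving to $e_{i+1}$ would pay $(1+q)^{d+1}-1>1$. This strategy is thus a Nash equilibrium of cost $N$.

Now move all demands $i<N$ to $e_{i+1}$ together. Link $e_1$ is empty, each of $e_2,\dots,e_{N-1}$ costs $q^{d+1}$, and $e_N$ costs $(1+q)^{d+1}$. The approximation ratio is therefore at least

$$\frac{N}{(N-2)\,q^{d+1}+(1+q)^{d+1}}.$$

Letting $N\to\infty$ and then $q\downarrow\phi$ proves the claim. □

Together, Theorem 2 and Proposition 3 give the main result of [7].

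**Corollary 4.** *For every integer $d\ge0$, the approximation ratio of the penalized best-response algorithm over polynomial latencies of degree at most $d$ with non-negative coefficients is exactly $\left(2^{1/(d+1)}-1\right)^{-(d+1)}$.*

**Remark 1.** There are two customary ways to conclude from an inequality such as (6). One is to prove that $C^{1/(d+1)}$ is subadditive. This is Minkowski's inequality for monomials of a common degree, and it needs a further argument for polynomials (see Appendix A of [7], or Lemma 3.6 of [9] for a general statement). The other is to derive

$$C(\mathbf y+\mathbf y^*)\le\theta^{-d}C(\mathbf y)+(1-\theta)^{-d}C(\mathbf y^*),\qquad 0<\theta<1,$$

and then to minimize $(1-\theta)^{-d}/(2-\theta^{-d})$ subject to $\theta^{-d}<2$. The convexity step in (7) is the classical one behind this estimate, at the weight $\theta=1/(1+\phi)$. Scaling before applying it cancels the factor 2, which leaves no ratio to minimize or evaluate.

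**Remark 2.** The comparison $C(\mathbf y)\le C(\mathbf z)$ does not require polynomials. Suppose that the latencies are non-decreasing, that each $g_e$ is convex, and that for some $\gamma>0$ we have $g_e((1+\gamma)x)\le2g_e(x)$ for all $e$ and all $x\ge0$. For $h>0$, the quantity $m_e(u,h)$ defined by (5) is the slope of a chord of a convex function, so it is still non-decreasing in $u$ and $h$. Then (6) holds with its last sum restricted to the links with $y_e^*>0$, and (7) holds with $\gamma$ in place of $\phi$. Since $\boldsymbol\pi^*$ is arbitrary, every Nash equilibrium costs at most the optimum of the instance with volumes $\lambda_i/\gamma$.

## 5 Conclusion

We have given a self-contained proof of the exact approximation ratio of the penalized best-response algorithm for polynomial latencies with non-negative coefficients. The proof also explains the constant. The number $\phi$ is the relative increase of traffic that doubles a cost proportional to $x^{d+1}$. An equilibrium is no more expensive than the best routing of $1/\phi$ times the demands, and a chain of demands with successive ratios close to $\phi$ shows that this factor cannot be reduced.
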